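# Deterministic Asynchronous Multi-Agent Optimization with Two Byzantine Faults Needs Exponentially Many Agents in the Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $n$ agents holds a convex cost function on $\mathbb R^d$, and up to $b$ agents are Byzantine. The good agents must approximately agree on a minimizer of some convex combination of their own costs. We study deterministic, terminating algorithms on a complete asynchronous network, for smooth strongly convex costs with condition number $\kappa$. With synchrony, or with $\kappa=1$, $O(db)$ agents are enough.**

**We show that for every fixed $\kappa>1$ and every $b\ge2$, the number of agents needed for arbitrary accuracy is $2^{\Theta(d)}b$. The problem is unsolvable when $n\le 2^{\lfloor d/5\rfloor}b$, even with unlimited computation and communication. It is solvable, with nearly uniform convex coefficients, when $n\ge C^d\kappa^2b$ for a large constant $C$. For a single fault and unrestricted convex coefficients, $2d+3$ agents suffice.**

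## I. Introduction

When some agents in a network are Byzantine, the good agents cannot minimize the average of their local costs. Su and Vaidya [1] proposed minimizing instead a convex combination of the good costs in which at least $\gamma$ coefficients are at least $\beta$. For scalar costs and synchronous networks, they reached this goal asymptotically by combining gradient steps with approximate Byzantine consensus. They left open vector-valued decision variables and finite-time guarantees.

If the agents can reach *exact* consensus, the vector problem is easy in principle, at least when the coefficients are unrestricted. The agents agree on the list of reported costs and select a point that is valid whichever $b$ reports are false. Such a point exists when $n>(d+1)b$ (Section IV-B). The appeal of the approach in [1] is that it avoids exact consensus, which deterministic asynchronous algorithms cannot achieve [9].

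For agreement on vectors, asynchrony costs little: $n>(d+2)b$ suffices [10]. One might expect the same for optimization. We show that the cost is exponential. Our results concern strongly convex costs with Lipschitz gradients and condition number $\kappa$.

- Let $\kappa>1$, $b\ge2$ and $n\le2^{\lfloor d/5\rfloor}b$. Then no deterministic asynchronous algorithm terminates with accuracy $\varepsilon(d,\kappa)$, whatever $(\beta,\gamma)$ is (Theorem 1). The Hessians of the hard costs can be arbitrarily close to the identity.
- The same bound holds, already for $b=1$, for synchronous algorithms whose iterates depend continuously on the costs, as those of [1] do. With so few agents, such algorithms have no uniform convergence rate (Corollary 1).
- On a complete network, $2^{O(d)}\kappa^2b$ agents suffice for every accuracy, with $\beta$ and $\gamma$ within any fixed factor of their ideal values (Theorem 3).
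- On a complete network with $b=1$, $2d+3$ agents suffice when the coefficients are unrestricted (Theorem 4). Thus the second fault changes the requirement from linear to exponential.

## II. Related Work

**Byzantine-resilient optimization:** The scalar problem was studied in [1]–[3]. Algorithms for vector costs converge to a bounded region [4], rely on redundancy among the costs [5], [6], or incur an error proportional to the heterogeneity of the costs [7]. The last of these works is asynchronous. We assume neither redundancy nor similarity, and we require arbitrarily small error.

**Asynchronous agreement:** The closest result is the threshold $n>(d+2)b$ for approximate vector consensus [10], which covers our case $\kappa=1$. Tseng and Vaidya [11] proved, by a reduction from consensus, an impossibility result for a different task: minimizing one common cost over the convex hull of the inputs.

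That non-contractible loops obstruct computation with two crashes goes back to loop agreement [12], [13]. See [14] for Byzantine tasks and [15] for agreement on complexes. Our contribution is to produce such a loop from convex costs while $n/b$ is exponentially large.

**Sources of the techniques:** Gao et al. [16] proved computational hardness of a relaxed Sperner problem by a recursion that keeps only a few colors active outside a hard subproblem. That idea inspired Lemma 2, where the hard subproblem is topological.

Our algorithm uses Bracha's message validation [17] and approximate agreement on weights, as in [18]. Its output rule adapts leverage-based outlier removal and reweighting [19]–[21]. Here the rule must be continuous, the gradients move when the weights change, and the total loss of weight must not grow with the accuracy.

## III. Problem Formulation

### A. Network Model

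The agents $\mathcal V=\{1,\dots,n\}$ communicate over a complete network of reliable, authenticated links. Delays are finite but unbounded. Algorithms are deterministic, with no limit on local computation or message size. Throughout, $n\ge3b+1$.

### B. Fault Model

An unknown set $\mathcal A\subseteq\mathcal V$ of $\phi\le b$ agents is Byzantine and may behave arbitrarily. The adversary knows the whole system and schedules all messages. An execution is *fault-free* if every agent follows the algorithm. A fault-free execution is also a legal execution for every choice of $\mathcal A$.

### C. Byzantine-Resilient Multi-Agent Optimization

Write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. Let $\mathcal F=\mathcal F(d,\kappa)$ be the set of $1$-strongly convex functions $f:\mathbb R^d\to\mathbb R$ with $\kappa$-Lipschitz gradient and $|\nabla f(0)|\le1$. Agent $i$ holds $f_i\in\mathcal F$. Every convex combination of such functions has a unique minimizer, which lies in the unit ball.

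**Definition 1** (after [1])**.** $X(\beta,\gamma)$ is the set of minimizers of functions $\sum_{i\notin\mathcal A}\alpha_if_i$, where $\alpha$ is a probability vector with at least $\gamma$ entries that are at least $\beta$.

The largest of these sets is $X(1/n,1)$, which allows every convex combination of the good costs.

**Definition 2.** An algorithm *achieves $(\beta,\gamma)$ with accuracy $\varepsilon$* if, in every execution, each good agent eventually outputs a point and the following hold:

- *Agreement:* any two good outputs are within distance $\varepsilon$.
- *Validity:* every good output is within distance $\varepsilon$ of $X(\beta,\gamma)$.

The algorithm may depend on $n,b,d,\kappa$ and $\varepsilon$.

**Theorem 1** (main result)**.** *For every $d$ and every $\kappa>1$ there is $\varepsilon>0$ with the following property. If $b\ge2$ and $n\le2^{\lfloor d/5\rfloor}b$, then no deterministic asynchronous algorithm achieves any $(\beta,\gamma)$ with accuracy $\varepsilon$.*

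**Corollary 1.** *Let $d,\kappa,\varepsilon$ be as in Theorem 1, and let $b\ge1$ and $n\le2^{\lfloor d/5\rfloor}b$. Consider a synchronous algorithm on any graph. Suppose that its fault-free estimates at iteration $t$ depend continuously on the costs, under locally uniform convergence of values and gradients. Then in some execution the estimates at iteration $t$ violate agreement or validity with accuracy $\varepsilon$.*

## IV. Preliminaries

### A. An Acyclic Polyhedron

Let $P$ be the $2$-complex of the presentation $\langle s,t\mid s^3=t^5=(st)^2\rangle$. It has the integral homology of a point but is not simply connected [22, Example 2.38]. Like every finite $2$-complex, it embeds as a polyhedron in the interior of $K=[-1,1]^5$.

Fix $\omega>0$ such that the closed $5\omega$-neighborhood $N$ of $P$ lies in $K$ and retracts onto $P$. Extend this retraction to a continuous map $\pi:K\to K$.

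We use three standard facts.

- **(T1)** A continuous map from a closed subset of a metric space into a compact convex subset of $\mathbb R^k$ extends to the whole space (Tietze).
- **(T2)** A compact polyhedron in $\mathbb R^m$ has arbitrarily small *regular neighborhoods*. These are compact polyhedral $m$-manifolds that deformation retract onto it [23].
- **(T3)** If a finite polyhedral pair $(Y,Y_0)$ has zero integral cohomology, then every continuous map from $Y_0$ to a sphere of dimension at least $2$ extends to $Y$ [22, Corollary 4.73].

### B. Degree and Valid Points

Let $\Psi$ be an upper semicontinuous map from $\mathbb R^k$ to nonempty compact convex subsets of $\mathbb R^k$. Let $W$ be bounded and open, with $0\notin\Psi(x)$ on $\partial W$. Then $\deg(\Psi,W)$ is the Brouwer degree of any continuous map whose graph lies close enough to that of $\Psi$ [24].

This degree is additive in $W$ and multiplicative under Cartesian products. It is unchanged if $\Psi$ is replaced by a map of the same kind with smaller values. If it is nonzero, then $\Psi$ has a zero in $W$.

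For costs $(f_i)_{i\in S}$ in $\mathcal F$, define
$$\Psi_S(x)=\bigcap_{A\subseteq S,\ |A|\le b}\operatorname{conv}\{\nabla f_i(x):i\in S\setminus A\}.\tag{1}$$
If $|S|>(d+1)b$, this set is nonempty by Helly's theorem. The map is locally bounded with closed graph, hence upper semicontinuous. Its values point outward on large spheres, so its degree on a large ball is $1$.

The zero set $\Gamma_S$ of $\Psi_S$ is therefore nonempty. Its points minimize a convex combination of the remaining costs after any $b$ agents are deleted. This is a version of Greenberg's theorem [8]. In a synchronous complete network, the agents can broadcast their costs as in [2] and output a common point of $\Gamma_{\mathcal V}$.

### C. Asynchronous Computation

*Reliable broadcast* is available for $n>3b$ [17]. In each instance, either all good agents deliver one and the same value, or none delivers anything. If the sender is good, they deliver its value.

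A *colorless task* consists of finite simplicial complexes $\mathcal I,\mathcal O$ and a monotone assignment of a subcomplex $\mathcal C(\tau)\subseteq\mathcal O$ to each simplex $\tau\in\mathcal I$. If the inputs of the participating agents form $\tau$, the outputs must form a simplex of $\mathcal C(\tau)$.

**Theorem 2** ([13, Ch. 5])**.** *Let $n>2t$. A colorless task is solvable by asynchronous message passing with $t$ crashes if and only if there is a continuous map from the $t$-skeleton of $\mathcal I$ to $\mathcal O$ that sends each simplex $\tau$ into $\mathcal C(\tau)$.*

## V. Byzantine-Resilient Optimization over Asynchronous Networks

The agents approximately agree on a probability vector $\mu$ over $\mathcal V$, which may give weight to Byzantine agents. They then apply an output rule that is continuous in $\mu$.

Let $\varepsilon\in(0,1]$. By the Arzelà–Ascoli theorem, there is a finite set $\hat{\mathcal F}\subset\mathcal F$ such that each $f\in\mathcal F$ has a rounding $\hat f\in\hat{\mathcal F}$ with $|\nabla f-\nabla\hat f|\le\varepsilon/2$ on the unit ball. By strong convexity, rounding moves the minimizer of any convex combination by at most $\varepsilon/2$.

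**Algorithm 1** (agent $i$; the number of rounds $R$ is fixed in Section VI-D)

- In round $0$, reliably broadcast $\hat f_i$.
- In round $r=1,\dots,R$, wait until $n-b$ messages of round $r-1$ are accepted. Reliably broadcast the set $Q_i^r$ of their senders.
- Accept the round-$0$ message of $j$ if it belongs to $\hat{\mathcal F}$. Let $\mu_j^0$ be the $j$-th unit vector.
- Accept the round-$r$ message $Q_j^r$ of $j$ if it has $n-b$ members, once the round-$(r-1)$ messages of all of them are accepted. Let $\mu_j^r$ be the average of $\mu_k^{r-1}$ over $k\in Q_j^r$.
- Output $\mathsf{Select}(\mu_i^R)$, computed from the broadcast costs, and continue to relay broadcasts.

The function $\mathsf{Select}$ maintains a *resolution* $\tau>0$ and a list of *atoms*. Atom $k$ has an owner $o(k)\in\mathcal V$, a scale $a_k\in(0,1]$ and a mass $\nu_k\ge0$. It is *live* if $\nu_k>0$. These data determine
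$$x=\arg\min\sum_k\nu_ka_k\hat f_{o(k)},\qquad z_k=a_k\nabla\hat f_{o(k)}(x),$$
$$S=\sum_k\nu_kz_kz_k^\top,\qquad M=S+\tau^2I.$$
Note that $\sum_k\nu_kz_k=0$. The *size* of atom $k$ is $\|z_k\|=(z_k^\top M^{-1}z_k)^{1/2}$.

**Function $\mathsf{Rebalance}(\Delta)$.** Put
$$\tilde\nu=\nu+\Delta,\qquad\tilde M=\sum_k\tilde\nu_kz_kz_k^\top+\tau^2I,\qquad\xi=\tilde M^{-1}\sum_k\Delta_kz_k.$$
Set $\nu_k\leftarrow(1-\langle\xi,z_k\rangle)\tilde\nu_k$, and recompute $x,z,S,M$. We call $1-\langle\xi,z_k\rangle$ the *correction factor* of atom $k$.

For a parameter $\zeta\in(0,1)$, let
$$c=10^{-4},\qquad J=200d/c,\qquad L_1=10^8\kappa d/\zeta^2,\qquad T=\lceil\log_2(4\kappa/\varepsilon)\rceil.$$

**Function $\mathsf{Select}(\mu)$.** Start with $\tau=2\kappa$ and one atom of scale $1$ and mass $\mu_i$ for each agent $i$. In phase $p=1,\dots,J$, put $L=10^{4(p-1)}L_1$ and $m^*=c/L^2$. Initialize the vector of removed masses to $q=0$. Perform steps 1–2 $T$ times, then steps 3–4 once.

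1. Set $\tau\leftarrow2^{-g}\tau$, where $g=\min\{1,\,2-2|q|_1/m^*\}$.
2. Put $y_k=\nu_k\min\{1,(\|z_k\|/L-1)_+\}$. If $|y|_1>m^*-|q|_1$, rescale $y$ to have sum $m^*-|q|_1$. Set $q\leftarrow q+y$ and call $\mathsf{Rebalance}(-y)$.
3. Add a copy of each atom $k$, with the same owner, scale $a_k/\max\{1,3\|z_k\|/L\}$ and mass $0$. Call $\mathsf{Rebalance}$ with the change that gives this copy mass $q_k$.
4. Set $\tau\leftarrow\tau/2$.

After phase $J$, return $x$.

A phase thus refines the resolution and removes oversized atoms until a small budget is spent. It then restores the removed mass at a smaller scale.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for all $b\ge1$, $\kappa\ge1$, $\zeta\in(0,1)$ and $\varepsilon\in(0,1]$. If $n\ge C^d\kappa^2\zeta^{-4}b$, then Algorithm 1 achieves*
$$\beta=\frac{1-\zeta}{n-\phi},\qquad\gamma=\lceil(1-\zeta)(n-\phi)\rceil$$
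*with accuracy $\varepsilon$.*

**Theorem 4.** *Let $b=1$ and $n\ge2d+3$. For every $\kappa\ge1$ and $\varepsilon\in(0,1]$, Algorithm 1 with a different output rule achieves $(1/n,1)$ with accuracy $\varepsilon$.*

## VI. Main Analysis

Sections VI-A to VI-C prove the impossibility results. We construct costs indexed by $\theta\in K$ so that every valid output can be decoded into a point near $P$, and into $\theta$ itself when $\theta\in P$. An algorithm would then contract every loop in $P$. Sections VI-D to VI-F analyze the algorithms.

### A. Reducing Supports

The following lemma is the only place where the acyclicity of $P$ is used.

**Lemma 1.** *Let $\Pi$ be the simplex of probability vectors on a finite set. There are continuous maps $U:K\times\Pi\to K$ and $\lambda:K\times\Pi\to\Pi$ such that:*

1. *$U(a,p)=a$ whenever $a\in P$;*
2. *if $U(a,p)\notin P$, then the support of $\lambda(a,p)$ is contained in that of $p$ and has at most five elements.*

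*Proof.* **One face.** Let $B$ be a simplex of dimension $m\ge5$. We first construct continuous maps $U_B:K\times B\to K$ and $\lambda_B:K\times B\to B$ such that:

- (a) $U_B(a,p)=a$ if $a\in P$ or $p\in\partial B$;
- (b) $\lambda_B(a,p)=p$ if $p\in\partial B$;
- (c) for every $(a,p)$, either $\lambda_B(a,p)\in\partial B$ or $U_B(a,p)\in P$.

Realize $B$ in $\mathbb R^m\supseteq\mathbb R^5$ with $K$ in its interior. Let $W\subset\operatorname{int}B$ be a regular neighborhood of $P$, with retraction $r:W\to P$. Put $Y=B\setminus\operatorname{int}W$. Lefschetz duality [22, Theorem 3.43], excision and acyclicity give
$$H^k(Y,\partial B)\cong H_{m-k}(Y,\partial W)\cong H_{m-k}(B,W)=0\quad\text{for all }k.\tag{2}$$

Choose a compact polyhedral neighborhood $N'$ of $P$ in $K$ with $N'\subset\operatorname{int}W$. For $a\in N'$ and $p\in B\setminus\{a\}$, let $\operatorname{ray}(a,p)$ be the point where the ray from $a$ through $p$ meets $\partial B$.

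Define $\varphi(a,p)=p$ on $K\times\partial B$ and $\varphi=\operatorname{ray}$ on $N'\times Y$. These definitions agree on the overlap. By (2) and the Künneth formula, the pair $(K,N')\times(Y,\partial B)$ has zero cohomology. Hence (T3) extends $\varphi$ to a map $K\times Y\to\partial B$.

Let $\psi:K\to[0,1]$ be continuous, equal to $0$ on $P$ and to $1$ outside $N'$. Put $h(a,p)=(1-\psi(a))a+\psi(a)p$. The closed sets
$$E_1=\{p\notin\operatorname{int}W\text{ or }h\notin\operatorname{int}W\},\qquad E_2=\{p\in W\text{ and }h\in W\}$$
cover $K\times B$.

If $(a,p)\in E_1$ and $p\notin Y$, then $h\ne p$, so $a\in N'$. Moreover, no point of $E_1$ has $p=a\in N'$. Thus $\varphi$ on $K\times Y$ and $\operatorname{ray}$ on $E_1\cap(N'\times B)$ combine into a continuous map $E_1\to\partial B$. Let $\lambda_B$ be an extension given by (T1).

Define $U_B=r\circ h$ on $E_2$, and $U_B(a,p)=a$ on $(P\times B)\cup(K\times\partial B)$. These definitions agree, since $h=a$ for $a\in P$ and $E_2$ misses $K\times\partial B$. Extend $U_B$ by (T1). Properties (a)–(c) follow.

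**All faces.** Fix $m\ge5$. By (a) and (b), the maps for the $m$-dimensional faces of $\Pi$ fit together over its $m$-skeleton. Use (T1) to extend them to a self-map of $K\times\Pi$ that preserves the first coordinate on $P\times\Pi$. Let $(U,\lambda)$ be the composition of these self-maps in the order $m=\dim\Pi,\dots,5$, or the identity if $\dim\Pi\le4$.

Once the first coordinate is in $P$, it no longer changes. This proves the first claim. If it is outside $P$ at the end, it was always outside $P$. By (b) and (c), stage $m$ then moves the second coordinate into the $(m-1)$-skeleton without enlarging its support. This proves the second claim. ∎

### B. The Hard Cost Functions

Let $\ell=\lfloor d/5\rfloor$, which we may assume is positive. A *type* is a string $\sigma\in\{-1,+1\}^\ell$. Put $Y_j=K\times(\mathbb R^5)^j$.

We will construct continuous maps $F_{\sigma,j}:Y_{j-1}\to\mathbb R^5$ of norm at most $1$. For $y=(\theta,x_1,\dots,x_j)\in Y_j$, let $\operatorname{Sol}_j(y)$ be the set of probability vectors $\alpha$ on types satisfying
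$$x_k=\sum_\sigma\alpha_\sigma F_{\sigma,k}(\theta,x_1,\dots,x_{k-1}),\qquad k=1,\dots,j.\tag{3}$$

For a string $s$ of length $j$, let $\alpha[s]$ be the total weight of the types with prefix $s$. Call $s$ *forced at $y$* if $\alpha[s]>0$ for every $\alpha\in\operatorname{Sol}_j(y)$. This holds vacuously if there is no solution. The set $O_s$ of points where $s$ is forced is open, because (3) is a closed condition and $\alpha$ ranges over a compact set.

**Lemma 2.** *There are such maps $F_{\sigma,j}$, and continuous maps $\rho_j:Y_j\to K$ for $0\le j\le\ell$, such that:*

1. *$\rho_j(\theta,\cdot)=\theta$ whenever $\theta\in P$;*
2. *if $\rho_j(y)\notin P$, then some string of length $j$ is forced at $y$.*

*Proof.* Take $\rho_0(\theta)=\theta$. The empty string is always forced.

Suppose stage $j<\ell$ is complete. The sets $O_s$ and $\rho_j^{-1}(\operatorname{int}N)$ form an open cover of $Y_j$. Take a subordinate partition of unity, and add its last function to that of one fixed string. This gives a continuous probability vector $p(y)$ on strings of length $j$. If $\pi(\rho_j(y))\notin P$, then every string in the support of $p(y)$ is forced at $y$.

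Choose unit vectors $w_s\in\mathbb R^5$, one for each string of length $j$, such that any five or fewer are linearly independent. Using Lemma 1, define
$$\Lambda(y)=\lambda\big(\pi(\rho_j(y)),p(y)\big),\qquad\rho_{j+1}(y,x_{j+1})=U\big(\pi(\rho_j(y)),p(y)\big),$$
$$F_{\sigma,j+1}(y)=\sigma_{j+1}\,\Lambda_s(y)\,w_s,\qquad\text{where }s=(\sigma_1,\dots,\sigma_j).$$
The first property is preserved.

Suppose $\rho_{j+1}(y,x_{j+1})\notin P$. Then $\pi(\rho_j(y))\notin P$, and $\Lambda(y)$ is supported on at most five strings, all forced at $y$. The new equation in (3) reads
$$x_{j+1}=\sum_s\Lambda_s(y)\big(\alpha[s,+1]-\alpha[s,-1]\big)w_s.$$

Fix $s$ in the support of $\Lambda(y)$. By linear independence, $\alpha[s,+1]-\alpha[s,-1]$ has the same value for all $\alpha\in\operatorname{Sol}_{j+1}(y,x_{j+1})$. Each such $\alpha$ also has $\alpha[s]>0$. So $(s,+1)$ is forced if the common value is nonnegative, and $(s,-1)$ is forced otherwise. ∎

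Write $\rho=\rho_\ell$ and $\mathcal B=\{x:|x_j|\le3\text{ for all }j\}$. Consider the continuous function
$$\operatorname{Res}(\theta,x)=\max_{\sigma'}\ \min_{\alpha:\,\alpha_{\sigma'}=0}\ \max_j\Big|x_j-\sum_\sigma\alpha_\sigma F_{\sigma,j}(\theta,x)\Big|.$$
Where it vanishes, no type is forced, so $\rho\in P$. By compactness there is $\delta>0$ such that, on $K\times\mathcal B$,
$$\operatorname{Res}(\theta,x)\le\delta\quad\Longrightarrow\quad\operatorname{dist}(\rho(\theta,x),P)\le\omega.\tag{4}$$

We now turn (3) into the optimality condition of convex costs. Let $u_1,\dots,u_\ell\in\mathbb R^5$ be the first $\ell$ blocks of coordinates of $u\in\mathbb R^d$. For $\eta>0$, write $x(u)=(u_1/\eta,\dots,u_\ell/\eta^\ell)$.

**Lemma 3.** *For $\kappa>1$ there are $\eta>0$ and costs $f_{\sigma,\theta}\in\mathcal F$, continuous in $\theta\in K$, with the following property. For $x=x(u)$, the vector $g_j=\kappa^{-1/2}\eta^{-j}\nabla_{u_j}f_{\sigma,\theta}(u)$ satisfies*
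$$|g_j-x_j|\le2\quad\text{always},\qquad|g_j-x_j+F_{\sigma,j}(\theta,x)|\le\delta/2\quad\text{if }x\in\mathcal B.\tag{5}$$

*Proof.* Mollify $F_{\sigma,j}$ in $x_1,\dots,x_{j-1}$ to obtain $\tilde F_{\sigma,j}$ within $\delta/4$ of it on $K\times\mathcal B$. The new map has norm at most $1$, and its $x$-derivatives are bounded and jointly continuous in $(\theta,x)$. With the sine applied coordinatewise, set
$$\kappa^{-1/2}f_{\sigma,\theta}(u)=\tfrac12|u|^2-\sum_{j=1}^\ell\eta^{2j}\big\langle H\sin(x_j/H),\tilde F_{\sigma,j}(\theta,x_1,\dots,x_{j-1})\big\rangle.$$

Differentiating the $j$-th summand in $u_k$ and $u_{k'}$, where $k,k'\le j$, leaves the factor $\eta^{2j-k-k'}$. This is at most $\eta$ unless $k=k'=j$, in which case the block has norm at most $1/H$. Hence the Hessian of $\kappa^{-1/2}f_{\sigma,\theta}$ is everywhere within $1/H+O_H(\eta)$ of $I$. Similarly,
$$g_j=x_j-\operatorname{diag}(\cos(x_j/H))\,\tilde F_{\sigma,j}+O_H(\eta^2).$$

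Choose $H$ large and then $\eta$ small. This gives (5), $I\preceq\nabla^2f_{\sigma,\theta}\preceq\kappa I$ and $|\nabla f_{\sigma,\theta}(0)|\le1$. ∎

### C. Proof of the Impossibility Results

Since $n\le2^\ell b$, we can give each agent $i$ a type $\sigma(i)$ so that no type has more than $b$ agents.

**Lemma 4.** *There is $\varepsilon=\varepsilon(d,\kappa)\in(0,\omega]$ with the following property. Let an algorithm satisfy agreement and validity with accuracy $\varepsilon$. Consider a fault-free execution with costs $f_{\sigma(i),\theta_i}$, where the $\theta_i$ are pairwise within $\varepsilon$. Let $u^i$ be the outputs. Then the points*
$$a_i=\rho(\theta_i,x(u^i))$$
*are within $\omega$ of $P$ and within $\omega$ of one another.*

*Proof.* Fix $i$ and a type $\sigma'$. Taking $\mathcal A=\emptyset$ shows that all outputs are pairwise within $\varepsilon$. Now take $\mathcal A$ to be the agents of type $\sigma'$. Validity at an agent outside $\mathcal A$ shows that $u^i$ is within $2\varepsilon$ of the minimizer $u^*$ of some convex combination $\sum_{k\notin\mathcal A}\alpha_kf_{\sigma(k),\theta_k}$.

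Put $x^*=x(u^*)$. Averaging (5) with weights $\alpha_k$ gives $|x_j^*|\le2$, and then
$$\Big|x_j^*-\sum_{k\notin\mathcal A}\alpha_kF_{\sigma(k),j}(\theta_k,x^*)\Big|\le\delta/2.$$
If $\varepsilon$ is small enough, then $x(u^i)\in\mathcal B$. By uniform continuity, we can also ensure that replacing $x^*$ by $x(u^i)$, and each $\theta_k$ by $\theta_i$, changes the left side by at most $\delta/2$.

Since $\sigma'$ was arbitrary, $\operatorname{Res}(\theta_i,x(u^i))\le\delta$, and (4) applies. Uniform continuity of $\rho$ on $K\times\mathcal B$ gives the last claim. These choices of $\varepsilon$ depend only on $d$ and $\kappa$. ∎

*Proof of Theorem 1.* Suppose that an algorithm with accuracy $\varepsilon$ exists. Let $\mathbb D$ be a disk, and choose a continuous map $\theta:\mathbb D\to K$ whose restriction to $\partial\mathbb D$ is a non-contractible loop in $P$. Let $\mathcal I$ be a triangulation of $\mathbb D$ on each simplex of which $\theta$ varies by at most $\varepsilon$.

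Let $Z\subset P$ be a finite $\omega$-net, and let $\mathcal O$ consist of the subsets of $Z$ of diameter at most $5\omega$. For a simplex $\tau\subseteq\partial\mathbb D$, let $\mathcal C(\tau)$ be the subcomplex induced by the points within $\omega$ of $\theta(v)$ for some vertex $v$ of $\tau$. For every other simplex, let $\mathcal C(\tau)=\mathcal O$.

We solve this colorless task with two crashes. On input $v_i$, agent $i$ runs the algorithm with cost $f_{\sigma(i),\theta(v_i)}$. It computes $a_i$ and outputs a nearest point of $Z$. Since $b\ge2$, every agent that does not crash produces an output.

Any finite prefix of such an execution extends to a fault-free execution. To see this, regard the crashed agents as slow, and give each agent that has not started one of the participating inputs. Lemma 4 therefore applies to all outputs, including those of agents that crash later.

Each output is within $2\omega$ of its $a_i$, so the outputs have diameter at most $5\omega$. If $v_i\in\partial\mathbb D$, then $a_i=\theta(v_i)$ by Lemma 2, and the output is within $\omega$ of $\theta(v_i)$. Thus the task is solved.

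Apply Theorem 2 with $t=2$, and compose the resulting map with the simplexwise affine map $\mathcal O\to\mathbb R^5$. We obtain a continuous map $G:\mathbb D\to N$ with $|G-\theta|\le2\omega$ on $\partial\mathbb D$. The straight-line homotopy between these two boundary loops stays in $N$. Applying $\pi$ contracts $\theta|_{\partial\mathbb D}$ in $P$, a contradiction. ∎

*Proof of Corollary 1.* Suppose that agreement and validity always hold at iteration $t$. Let $u(\theta)$ be agent $1$'s estimate at that iteration in the fault-free execution with costs $f_{\sigma(i),\theta}$. The proof of Lemma 4 does not use asynchrony, so $\theta\mapsto\pi(\rho(\theta,x(u(\theta))))$ is a retraction of $K$ onto $P$. This is impossible, because $P$ is not simply connected. ∎

### D. Achievability of Approximate Consensus

We return to Algorithm 1. By induction on the round, a message accepted by one good agent is eventually accepted by all, with the same vector $\mu_j^r$. Every message of a good agent is eventually accepted, so no good agent waits forever.

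For $r\ge1$, all entries of an accepted vector are at most $1/(n-b)$. Two sets of $n-b$ agents share at least $n-2b$ members. Hence the $\ell_1$-diameter of the accepted vectors shrinks by a factor $b/(n-b)\le1/2$ in each round, and is at most $2^{1-R}$ in round $R$.

Assign a fixed default cost to each agent whose round-$0$ message is never accepted. Such an agent is Byzantine. This defines one profile in $\hat{\mathcal F}^n$ for the whole execution, and agent $i$ knows it on the support of $\mu_i^R$.

Call an output rule *regular* if two conditions hold:

- For each profile, it is continuous on a fixed compact set containing all possible vectors $\mu_i^R$ with $R\ge2$.
- Its value does not depend on the cost of an agent with zero weight.

There are finitely many profiles. So for every regular rule, uniform continuity gives an $R$ that ensures agreement with accuracy $\varepsilon$.

### E. Analysis of the Output Rule

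Let $\nu^0$ be the initial mass vector $\mu$, padded with zeros. We often use the following consequence of the triangle inequality and the min-max principle.

**(D)** Suppose the total mass is at most $2$ and each $z_k$ moves by at most $h$. Then for every $t\ge0$, the quantity $(v^\top(S+t^2I)v)^{1/2}$ changes by at most $\sqrt2h|v|$. The square root of each eigenvalue of $S$ changes by at most $\sqrt2h$.

**Lemma 5.** *Consider a call of $\mathsf{Rebalance}(\Delta)$ with $\tilde\nu\ge0$ and $|\nu-\nu^0|_1\le1/4$. Suppose that every atom with $\nu_k>0$ or $\tilde\nu_k>0$ has size at most $D$, where $D\ge1$. Put $m=|\Delta|_1$ and assume $mD^2\le1/20$. With primes denoting new values:*

1. *the correction factors of atoms with $\tilde\nu_k>0$ are within $2mD^2$ of $1$;*
2. *$|\nu'-\nu|_1\le3mD$ and $|x'-x|\le3mD\tau$;*
3. *if $3\kappa mD\le1/10$, an atom of size $s$ has new size at most $2s+1$.*

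*Proof.* We have $\tilde M\succeq(1-mD^2)M\succeq M/2$, so $\xi^\top\tilde M\xi\le2m^2D^2$. The Cauchy–Schwarz inequality gives the first claim. It also gives
$$|\nu'-\tilde\nu|_1\le\big(|\tilde\nu|_1\,\xi^\top\tilde M\xi\big)^{1/2}\le2mD.$$
Thus $|\nu'-\nu|_1\le3mD$ and $|\nu'-\nu^0|_1\le1/2$. The initial atoms have scale $1$, so the new objective is $\frac12$-strongly convex. Its gradient at $x$ is
$$\sum_k\nu_k'z_k=\sum_k\Delta_kz_k-(\tilde M-\tau^2I)\xi=\tau^2\xi,$$
which has norm at most $\sqrt2mD\tau$. This proves the second claim.

For the third claim, note that
$$\sum_k\nu_k'z_kz_k^\top+\tau^2I\succeq0.9\,\tilde M\succeq0.85\,M.$$
Each $z_k$ moves by at most $\tau/10$, so (D) gives $M'\succeq M/4$. The new size is therefore at most $2(s+1/10)$. ∎

Put $\delta_1=\kappa/L_1\le10^{-8}/d$.

**Lemma 6.** *The following hold in every phase.*

1. *At its start, live atoms have size at most $L/100$. Every call satisfies all hypotheses of Lemma 5 with $D=21L$.*
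2. *While an atom is live, any product of its correction factors within the phase lies in $[1/2,2]$. The total mass of each owner at most doubles.*
3. *From a moment with resolution $\tau$ to the end of the phase, each $z_k$ moves by at most $\delta_1\tau$. At all times, $|\nu-\nu^0|_1\le1/(40L_1)$.*
4. *Just before step 3, each atom with $q_k>0$ has size at least $L/3$.*

*Proof.* We prove the first three claims together by induction over the calls. Each call has $m\le m^*$, and the values of $m$ in one phase sum to at most $2m^*$. With $D=21L$, this gives
$$mD^2\le441c<\tfrac1{20},\qquad\sum2mD^2<0.18,\qquad\sum3mD\le\frac1{50L}.$$
Claims 2 and 3 now follow from Lemma 5, because $\tau$ never increases and $L$ grows geometrically. For the mass of an owner, count its removed mass together with its live mass. Only the correction factors change this sum.

It remains to bound the sizes. Initially they are at most $1$. Suppose an iteration of steps 1–2 starts with $|q|_1<m^*$ and live sizes at most $5L$. They are at most $10L$ after step 1 and at most $21L$ after step 2.

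If $|q|_1<m^*$ still holds, then $y$ was not rescaled. All atoms of size at least $2L$ were then removed entirely, and the live sizes are again at most $5L$. Once $|q|_1=m^*$, steps 1–2 change nothing.

The copies in step 3 have size at most $L/3$. After step 4, live sizes are at most $2(42L+1)\le100L$, as the next phase requires.

For claim 4, an atom with $q_k>0$ had size above $L$ at some earlier moment. Since then, masses have at most doubled and $\tau$ has not increased. By claim 3 and (D), the current matrix is at most four times the earlier matrix $M$. The current size is thus at least $(L-\delta_1)/2\ge L/3$. ∎

All operations of $\mathsf{Select}$ are therefore well defined. They are continuous in $\mu$, including the rescaling in step 2, which is a radial projection onto an $\ell_1$-ball. Atoms of an agent with $\mu_i=0$ never acquire mass. Hence $\mathsf{Select}$ is regular.

We measure progress by the potential
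$$\Phi(S,\tau)=d-\tau^2\operatorname{tr}M^{-1}=\sum_{r=1}^d\frac{s_r}{s_r+\tau^2}\in[0,d),$$
where the $s_r$ are the eigenvalues of $S$. It increases with $S$ and decreases with $\tau$.

**Lemma 7.** *A phase that ends with $|q|_1\ge m^*/2$ increases $\Phi$ by at least $c/200$.*

*Proof.* We first record two estimates. Let $E\succeq0$ and $e=\operatorname{tr}(M^{-1}E)\le1/2$. Apply the inequalities $(1-t)^{-1}\le1+2t$ and $(1+t)^{-1}\le1-t/2$ to the eigenvalues of $M^{-1/2}EM^{-1/2}$. Since $\tau^2M^{-2}\preceq M^{-1}$, we get
$$\Phi(S-E,\tau)\ge\Phi(S,\tau)-2e,\qquad\Phi(S+E,\tau)\ge\Phi(S,\tau)+\tfrac12\tau^2\operatorname{tr}(M^{-2}E).\tag{6}$$

Next, suppose $S'$ arises from $S$ by multiplying masses by factors at least $1/2$, with new total mass at most $2$, and moving each $z_k$ by at most $\delta_1\tau$. Since $t^2/(1+t^2)$ is $1$-Lipschitz, (D) gives
$$\Phi(S',\tau/2)\ge\Phi(S,\tau)-3d\delta_1.\tag{7}$$

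Use subscript $0$ for the start of the phase and subscript $1$ for the moment just before step 3. The first iteration halves the resolution, so $\tau_1\le\tau_0/2$.

**Removal loses little.** Apply the same fractional removals to the starting masses, omitting the correction factors. By Lemma 6, this removes mass at most $2m^*$, from atoms of starting size at most $L/100$. It subtracts from $S_0$ a matrix $E$ with $e\le c/5000$. Restoring the correction factors and the movement of the $z_k$, we obtain from (6), (7) and (D)
$$\Phi(S_1,\tau_0/2)\ge\Phi(S_0,\tau_0)-\frac c{2500}-3d\delta_1,\qquad S_1+\tau_0^2I\succeq M_0/4.\tag{8}$$
Consequently, just before step 3, each atom with $q_k>0$ satisfies
$$z_k^\top(S_1+\tau_0^2I)^{-1}z_k\le4\Big(\frac L{100}+\delta_1\Big)^2\le\frac{L^2}{2000},\qquad z_k^\top M_1^{-1}z_k\ge\frac{L^2}9.\tag{9}$$

**Refinement or restoration gains more.** Let $E'$ be the matrix added by the copies in step 3, before correction. Each copy of positive mass has size exactly $L/3$, so $\operatorname{tr}(M_1^{-1}E')\le c/9$. We claim that
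$$\Phi(S_1+E',\tau_1)\ge\Phi(S_1,\tau_0/2)+c/144.\tag{10}$$

Suppose $S_1$ has an eigenvalue in $[\tau_1^2,\tau_0^2/12]$. Its term in $\Phi$ is at most $1/4$ at resolution $\tau_0/2$ and at least $1/2$ at resolution $\tau_1$. This gives (10).

Otherwise, every eigenvalue is below $\tau_1^2$ or above $\tau_0^2/12$. By (9), those above $\tau_0^2/12$ contribute at most $13L^2/2000$ to $z_k^\top M_1^{-1}z_k$, which is less than half of it. Hence
$$\tau_1^2\,z_k^\top M_1^{-2}z_k\ge\tfrac14\,z_k^\top M_1^{-1}z_k.$$
This inequality is homogeneous in $z_k$, so it also holds for the copies. By (6), adding them gains at least $\frac12|q|_1L^2/36\ge c/144$. This proves (10).

Finally, (7) shows that the correction in step 3 and the halving in step 4 together lose at most $3d\delta_1$. The net gain is at least $c/144-c/2500-6d\delta_1\ge c/200$. ∎

*Proof of Theorem 3.* Agreement follows from Section VI-D.

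Since $\Phi<d$ and $J=200d/c$, Lemma 7 shows that some phase ends with $|q|_1<m^*/2$. That phase halves $\tau$ in each of its $T$ iterations. So the final resolution is at most $2\kappa2^{-T}\le\varepsilon/2$.

Let $D=10^{4J}L_1$, and choose $C$ so that the hypothesis implies $n\ge40\cdot2^JD^2b$. This is possible because $J=O(d)$. At the end, live atoms have size at most $D$. Those with Byzantine owners have total mass
$$m\le\frac{2^Jb}{n-b}\le\frac1{20D^2}.$$

For the analysis only, apply $\mathsf{Rebalance}$ once more to delete these atoms. By Lemma 5, the new masses $\nu'$ are nonnegative and supported on good owners, and $|\nu'-\nu^0|_1\le1/(2L_1)$. The new minimizer is within $\varepsilon/2$ of the output.

Let $\alpha_i$ be proportional to $\sum_{o(k)=i}\nu_k'a_k$, normalized to sum to $1$. Then $|\alpha-\mu|_1\le1/L_1$. Undoing the rounding shows that the output is within $\varepsilon$ of the minimizer of $\sum_{i\notin\mathcal A}\alpha_if_i$.

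Let $\bar\alpha$ be uniform on the good agents. Both $\mu$ and $\bar\alpha$ have entries at most $1/(n-b)$, so $|\mu-\bar\alpha|_1\le2b/(n-b)\le1/L_1$. Therefore $|\alpha-\bar\alpha|_1\le\zeta^2$. It follows that at most $\zeta(n-\phi)$ good agents have $\alpha_i<(1-\zeta)/(n-\phi)$. ∎

### F. A Single Fault

*Proof of Theorem 4.* Fix a rounded profile and use (1) with $b=1$. For each $S\subseteq\mathcal V$ with $|S|\ge n-1$, the open $\varepsilon/2$-neighborhood of $\Gamma_S$ has finitely many components, whose degrees sum to $1$. Choose a component $W_S$ of nonzero degree and a point $x_S\in W_S$, using only the costs in $S$.

We claim that $W_S\subseteq W_{\mathcal V}$. Define on $\mathbb R^{2d}$
$$\Psi(x,y)=\bigcap_{i\in S}\operatorname{conv}\big\{(\nabla\hat f_j(x),\nabla\hat f_j(y)):j\in S\setminus\{i\}\big\}.$$
Since $|S|\ge2d+2$, Helly's theorem makes this set nonempty. It is contained in $\Psi_S(x)\times\Psi_{\mathcal V}(y)$, so
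$$\deg(\Psi,W_S\times W_{\mathcal V})=\deg(\Psi_S,W_S)\,\deg(\Psi_{\mathcal V},W_{\mathcal V})\ne0.$$
At a zero $(x,y)$ of $\Psi$, both points minimize the same convex combination, so $x=y$. Thus $W_S$ meets $W_{\mathcal V}$. Since $\Gamma_S\subseteq\Gamma_{\mathcal V}$, the claim follows.

For each $k$, choose a path $c_k:[0,1]\to W_{\mathcal V}$ from $x_{\mathcal V\setminus\{k\}}$ to $x_{\mathcal V}$.

Each entry of an accepted round-$2$ vector is either $0$ or at least $(n-1)^{-2}$. Entry $k$ of $\mu_j^2$ is zero only if $Q_l^1=\mathcal V\setminus\{k\}$ for all $l\in Q_j^2$. Any two sets $Q_j^2$ intersect, so at most one index $k$ has this property in the entire execution. From round $2$ on, all other entries are therefore at least $(n-1)^{-2}$.

On the compact set of probability vectors with at most one entry below $(n-1)^{-2}$, define the output to be $c_k((n-1)^2\mu_k)$ if $\mu_k$ is such an entry, and $x_{\mathcal V}$ otherwise. This rule is regular, so Section VI-D gives agreement. Its values are within $\varepsilon/2$ of $\Gamma_{\mathcal V}$. Undoing the rounding gives validity. ∎

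## VII. Discussion

The table shows how many agents are needed on a complete network, for arbitrary accuracy and unrestricted convex coefficients. All algorithms are deterministic.

| Setting | Number of agents |
|---|---|
| Synchronous | $n>\max\{3,d+1\}b$ suffices ([8], Section IV-B) |
| Asynchronous, $\kappa=1$ | $n>(d+2)b$ suffices [10] |
| Asynchronous, $b=1$ | $n\ge2d+3$ suffices (Theorem 4) |
| Asynchronous, $\kappa>1$, $b\ge2$ | $n>2^{\lfloor d/5\rfloor}b$ is necessary, and $2^{O(d)}\kappa^2b$ suffices (Theorems 1 and 3) |

Determinism is essential to Theorem 1. With a common coin, the agents can agree on $n-b$ of the costs [25], and Section IV-B then applies when $n>(d+2)b$. The theorem also concerns high accuracy in finite time. It does not exclude an error floor, or convergence without a stopping rule.

**Open problems:**

- The bases of our two exponentials are far apart, since $C$ is very large. What is the correct base?
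- Does the bound in Theorem 3 have to depend on $\kappa$? Is there a bound for convex costs without smoothness or strong convexity?
- Algorithm 1 broadcasts rounded cost functions over a complete network. Can its guarantee be obtained by exchanging only estimates and gradients, or on sparse directed graphs?
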